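\documentclass{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Cov}{\mathrm{Cov}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A Short Proof of the Cycle Criterion for Core Problems]{A Short Proof of the Cycle Criterion for Decomposing Total Least Squares Core Problems}
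\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yu, Carpentieri and Jing decompose a total least squares core problem by cutting its right-hand side into row blocks and studying the graph of their nonzero cross-products. When this graph is connected and the cross-products are multiples of unitary matrices, the components can be read off from the blocks exactly when the product around every cycle is a scalar matrix. If this fails, it fails on a chordless cycle. Over $\mathbb{C}$ the blocks of that cycle can be split without affecting the decomposition, and repeated splitting yields, in exact arithmetic, all irreducible components of any core problem. We give a short, self-contained proof of these results. We keep one Gram matrix fixed and regard a splitting as a refinement of its block partition, so that one lemma justifies every kind of splitting. A single choice of bases then gives both the criterion and the chordless cycle.
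\end{abstract}

\maketitle

\section{Introduction}

Let $A$ and $B$ be matrices over $\F\in\{\mathbb{R},\C\}$ for which the linear problem
\begin{equation}\label{eq:problem}
AX\approx B
\end{equation}
has no exact solution. The total least squares (TLS) approach looks for a smallest correction of both matrices that makes \eqref{eq:problem} solvable~\cite{GVL}. Unitary transformations extract from \eqref{eq:problem} a minimal subproblem $A_{11}X_{11}\approx B_1$, the core problem. It is due to Paige and Strako\v{s}~\cite{PS} for one right-hand side; see \cite{HPS13,HPS15,HPZ} for several right-hand sides and for complex data.

A core problem may itself be a direct sum of smaller problems~\cite{HPSima}. Yu and Jing~\cite{YJ} expressed the search for these components as a row separation problem for certain row blocks $D_1,\ldots,D_n$ formed from $B_1$. Yu, Carpentieri and Jing~\cite{YCJ} solved this problem over $\C$. Their main result has three parts. The first two concern $2$-division problems, in which the nonzero cross-products $\bar D_iD_j^T$ are multiples of unitary matrices and define a connected graph.
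\begin{enumerate}
\item[(A)] Over $\mathbb{R}$ or $\C$, such a problem is a complete division problem if and only if the products of cross-products around all cycles, called covariance matrices, are scalar. Otherwise some chordless cycle has a non-scalar covariance matrix.
\item[(B)] Over $\C$, splitting the blocks of that cycle along the eigenspaces of its covariance matrix removes the obstruction from these blocks and preserves the row separation subspaces of the whole problem.
\item[(C)] Over $\C$, for arbitrary blocks of full row rank, finitely many exact splittings reveal all indivisible subspaces. For a core problem they give the finest unitary decomposition.
\end{enumerate}

Our purpose is a short proof of (A)--(C). The proof in~\cite{YCJ} describes row separation subspaces through the operators $D_j^T\bar D_j$, which change whenever a block is split. It therefore uses a separate equivalence result for each of three kinds of splitting \cite[Cors.~4.6 and~4.8, Thm.~5.4]{YCJ}, the last of which requires a computation in the algebra generated by these operators. An exchange theorem \cite[Thm.~3.16]{YCJ} carries each equivalence from a subproblem to the whole problem, and the chordless cycle is located through a hierarchy of $c$-division problems.

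The present proof is simpler in three respects: (i) the three equivalence results and the exchange theorem are replaced by one lemma with a proof of a few lines; (ii) the criterion and the chordless cycle come from one dichotomy, with no hierarchy and no subproblems; and (iii) the strategy needs only one rule and no special treatment of blocks with a single row. Beyond elementary linear algebra, we use only the standard rank properties of core problems.

Several ingredients have a history. Successive refinement of a block partition is the basis of Littlewood's algorithm for unitary similarity~\cite{Littlewood}. Sergeichuk~\cite{Sergeichuk} used it to decompose unitary representations of quivers, combining singular value and block triangular reductions while recording which blocks are linked. The stable subspaces below are subrepresentations in that language. Kabernik, Pollack and Singh~\cite{KPS} decompose matrix algebras by splitting projections and examining paths in a graph of nonorthogonal projections. Closest to our strategy is the test for simultaneous unitary similarity of Harikrishna, Vittal Rao and Ramakrishnan~\cite{HRR}, which refines blocks until all products along closed paths are scalar. Our splitting rule is their refinement, stated for one Hermitian matrix. Normalization along a spanning tree is the switching operation of gain graph theory~\cite{Zaslavsky} and is also used in~\cite{YCJ}. Existence and uniqueness of the finest decomposition are known from \cite{Sergeichuk,MM}. To our knowledge, the general works just cited do not treat row separation subspaces. Our contribution is the short derivation of (A)--(C), and we claim neither these statements nor the devices listed here.

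\subsection{Main ideas and roadmap}

\emph{One fixed operator.} The cross-products are the blocks of a single Gram matrix $G$. Row separation subspaces correspond to the $G$-invariant subspaces that respect its block partition. A splitting refines the partition and leaves $G$ alone. Each of these subspaces is preserved by all covariance matrices, so it already respects their eigenspaces.

\emph{Good and bad edges.} We choose bases in which the cross-products on a spanning tree are scalar, and call an edge good or bad according to whether its cross-product is scalar. The problem is a complete division problem precisely when no edge is bad. Otherwise, a bad edge whose ends are closest along good edges closes a chordless cycle.

Section~\ref{sec:pre} gives the definitions, and Section~\ref{sec:stable} develops the first idea. Section~\ref{sec:division} proves (A). Section~\ref{sec:solution} proves (B) and (C), and Section~\ref{sec:con} contains closing remarks.

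\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Conventions}

We denote the transpose, conjugate, conjugate transpose and column space of a matrix $M$ by $M^T$, $\bar M$, $M^*$ and $\cR(M)$. Over $\mathbb{R}$, unitary means orthogonal. A \emph{scalar} matrix is any multiple of $I$, including zero. The diagonal blocks of a block diagonal matrix may be rectangular; they have at least one row but may have no columns.

We use two standard facts. A matrix that leaves every line invariant is scalar. A subspace is invariant under a diagonalizable matrix if and only if it is the sum of its intersections with the eigenspaces.

\begin{lemma}\label{le:rows}
Let $M$ consist of the row blocks $M_1,\ldots,M_g$. There is a unitary $R$ such that $MR$ is block diagonal with this row partition if and only if $M_sM_t^*=0$ for all $s\neq t$.
\end{lemma}

\begin{proof}
Necessity follows from $MM^*=(MR)(MR)^*$. For sufficiency, take as columns of $R$ orthonormal bases of the mutually orthogonal spaces $\cR(M_1^*),\ldots,\cR(M_g^*)$, followed by one of the null space of $M$. Any zero columns of $MR$ are assigned to the last block.
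\end{proof}

\subsection{Core Problems}\label{sec:core}

The core problem of \eqref{eq:problem} is the smallest $[B_1\mid A_{11}]$ for which unitary $P,Q,R$ give
\[
P^*BR=\begin{bmatrix}B_1&0\\0&0\end{bmatrix},\qquad
P^*AQ=\begin{bmatrix}A_{11}&0\\0&A_{22}\end{bmatrix}.
\]
Let the columns of $U_1,\ldots,U_n$ be orthonormal bases of the distinct eigenspaces of $A_{11}A_{11}^*$. We need only the following properties \cite{HPS13,HPS15,HPZ}: $B_1$ and $A_{11}$ have full column rank, and the blocks $D_j=U_j^*B_1$ have full row rank.

\begin{definition}[Reduced Structure \cite{HPSima,YCJ}]
A \emph{reduced structure} of $[B_1\mid A_{11}]$ is given by unitary matrices $P=[P_1,\ldots,P_g]$, $Q$ and $R$ with
\[
P^*B_1R=\diag\big(B_1^{(1)},\ldots,B_1^{(g)}\big),\qquad
P^*A_{11}Q=\diag\big(A_{11}^{(1)},\ldots,A_{11}^{(g)}\big),
\]
where both row partitions match the partition of $P$. Its \emph{components} are the problems $[B_1^{(t)}\mid A_{11}^{(t)}]$. A problem is \emph{irreducible} if it has no reduced structure with $g\ge2$. A reduced structure is \emph{finest} if all its components are irreducible.
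\end{definition}

\subsection{Row Separation Problems}

Throughout, $D_j\in\F^{r_j\times d}$, $j=1,\ldots,n$, are blocks of full row rank, which need not come from a core problem. Stacking them gives a matrix $D$ with $m=r_1+\cdots+r_n$ rows.

\begin{definition}[Row Separation \cite{YJ,YCJ}]
A solution of the \emph{row separation problem} for $D_1,\ldots,D_n$ consists of unitary matrices $H_1,\ldots,H_n,R$ and a permutation matrix $E$ such that
\[
E\diag(H_1,\ldots,H_n)\,D\,R=\diag\big(B^{(1)},\ldots,B^{(g)}\big)
\]
for some $g\ge1$. The transposed rows of $\diag(H_1,\ldots,H_n)D$ that are sent to one block $B^{(t)}$ span a \emph{row separation subspace}. A row separation subspace that contains no other one is \emph{indivisible}.
\end{definition}

\section{Stable Subspaces}\label{sec:stable}

\subsection{Structure Property}

Write $\F^m=\cE_1\oplus\cdots\oplus\cE_n$, where $\cE_j\cong\F^{r_j}$ is the coordinate subspace that belongs to the rows of $D_j$. The map $D^T:\F^m\to\F^d$ restricts on $\cE_j$ to the injective map $D_j^T$. Its Gram matrix $G=(D^T)^*D^T$ has as blocks the \emph{cross-products}
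\[
G_{ij}=\bar D_iD_j^T:\ \cE_j\to\cE_i,\qquad G_{ji}=G_{ij}^*.
\]
Replacing $D_j$ by $H_jD_j$, with $H_j$ unitary, means taking the columns of $H_j^T$ as a new orthonormal basis of $\cE_j$. This changes the matrices of $D^T$ and $G$, but not the linear maps.

\begin{definition}[Stable Subspace]
A subspace $\cY=\cY_1\oplus\cdots\oplus\cY_n$ with $\cY_j\subseteq\cE_j$ is \emph{stable} if $G\cY\subseteq\cY$, that is, if
\begin{equation}\label{eq:stable}
G_{ij}\cY_j\subseteq\cY_i\qquad\text{for all } i,j.
\end{equation}
It is \emph{minimal} if it is nonzero and contains no other nonzero stable subspace.
\end{definition}

\begin{lemma}\label{le:dictionary}
The map $\cY\mapsto D^T\cY$ is a bijection from the nonzero stable subspaces onto the row separation subspaces, and
\begin{equation}\label{eq:cap}
D^T\cY\cap\cR(D_j^T)=D_j^T\cY_j,\qquad j=1,\ldots,n.
\end{equation}
Minimal stable subspaces correspond to indivisible subspaces.
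\end{lemma}

\begin{proof}
The inclusion $G\cY\subseteq\cY$ says that $D^T\cY\perp D^T\cY^\perp$. By Lemma~\ref{le:rows}, solving the row separation problem means choosing orthonormal bases of the $\cE_j$ and sorting their vectors into groups whose images under $D^T$ are mutually orthogonal. The span of each group is therefore stable. Conversely, a nonzero stable $\cY$ is the span of a group: choose bases adapted to the $\cY_j$, and sort the vectors by whether they lie in $\cY$ or in $\cY^\perp$.

Each $\cR(D_j^T)$ is the sum of $D_j^T\cY_j$, which lies in $D^T\cY$, and $D_j^T(\cE_j\cap\cY^\perp)$, which is orthogonal to $D^T\cY$. This gives \eqref{eq:cap}. Since the $D_j^T$ are injective, \eqref{eq:cap} shows that $D^T\cY\subseteq D^T\cY'$ if and only if $\cY\subseteq\cY'$, for stable $\cY$ and $\cY'$. The remaining assertions follow.
\end{proof}

\subsection{Splitting Property}

\begin{definition}[Covariance Matrix \cite{YJ,YCJ}]
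For distinct indices $j_1,\ldots,j_c$ with $c\ge1$, the operator
\[
\Cov^{(j_1,\ldots,j_c)}=G_{j_1j_2}G_{j_2j_3}\cdots G_{j_cj_1}
\]
on $\cE_{j_1}$ is a \emph{covariance matrix at $j_1$}. In particular, $\Cov^{(j)}=G_{jj}$ and $\Cov^{(i,j)}=G_{ij}G_{ij}^*$.
\end{definition}

Whether a covariance matrix is scalar, or normal, does not depend on the orthonormal bases.

Let $\cE_j=\cR(Y_1)\oplus\cdots\oplus\cR(Y_l)$ with $[Y_1,\ldots,Y_l]$ unitary. To \emph{split} $D_j$ along these subspaces is to replace it by the blocks $Y_1^TD_j,\ldots,Y_l^TD_j$, which again have full row rank. The linear maps $D^T$ and $G$ stay the same, and only the decomposition of $\F^m$ becomes finer.

\begin{lemma}[Splitting]\label{le:split}
Let $\F=\C$. Split one or several blocks $D_j$, each along the eigenspaces of a normal covariance matrix at $j$. Then the stable subspaces, and hence the row separation subspaces, are unchanged.
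\end{lemma}

\begin{proof}
A subspace that is stable for the finer decomposition is stable for the coarser one. Conversely, let $\cY$ be stable before the splitting. By \eqref{eq:stable}, $\cY_j$ is invariant under the chosen covariance matrix at $j$. It is thus the sum of its intersections with the eigenspaces, so $\cY$ remains stable.
\end{proof}

\section{Division Problems and the Cycle Criterion}\label{sec:division}

In this section $\F$ is $\mathbb{R}$ or $\C$. The \emph{graph} of a row separation problem has vertices $1,\ldots,n$ and an edge $\{i,j\}$ for each $i\neq j$ with $G_{ij}\neq0$. A cycle has at least three vertices. It is \emph{chordless} if no further edge joins two of its vertices. Adding an edge to a spanning tree creates one cycle, the \emph{fundamental cycle} of that edge.

\begin{definition}[Division Problems \cite{YJ,YCJ}]
A row separation problem is a \emph{$2$-division problem} if its graph is connected, every $G_{jj}$ is scalar, and every nonzero $G_{ij}$ is a multiple of a unitary matrix. All blocks then have the same number $r$ of rows.

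Such a problem is a \emph{complete division problem} if, for each $j$, every $v\in\cR(D_j^T)$ lies in a row separation subspace $\mathcal{S}$ with $\dim\big(\mathcal{S}\cap\cR(D_i^T)\big)=1$ for all $i$.
\end{definition}

\begin{remark}
The definitions in \cite{YCJ} also require $r\ge2$. We allow $r=1$, since the proofs are the same.
\end{remark}

\begin{lemma}\label{le:tree}
Consider a $2$-division problem and a spanning tree $\cT$ of its graph. The $\cE_j$ have orthonormal bases, called \emph{$\cT$-bases}, in which $G_{ij}$ is a positive multiple of $I$ for every edge $\{i,j\}$ of $\cT$. In these bases, the stable subspaces are exactly the subspaces $\cZ\oplus\cdots\oplus\cZ$ with $\cZ\subseteq\F^r$ invariant under all $G_{ij}$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis at a root of $\cT$, and carry it from each parent $j$ to each child $i$ by the unitary map $G_{ij}/\|G_{ij}\|_2$. On a tree edge, \eqref{eq:stable} now reads $\cY_j\subseteq\cY_i$ and $\cY_i\subseteq\cY_j$. So all $\cY_j$ equal one subspace $\cZ$, and \eqref{eq:stable} becomes $G_{ij}\cZ\subseteq\cZ$.
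\end{proof}

We can now prove (A). The equivalence of (i)--(iv) below is \cite[Thm.~4.18]{YCJ}, and (v) supplies the chordless cycle.

\begin{theorem}[Cycle Criterion]\label{thm:criterion}
For a $2$-division problem over $\F$ and any spanning tree $\cT$ of its graph, the following are equivalent:
\begin{enumerate}
\item[(i)] it is a complete division problem;
\item[(ii)] for suitable unitary $H_1,\ldots,H_n$, all matrices $\bar H_iG_{ij}H_j^T$ are scalar;
\item[(iii)] all covariance matrices are scalar;
\item[(iv)] the covariance matrices of the fundamental cycles of $\cT$ are scalar;
\item[(v)] the covariance matrices of the chordless cycles are scalar.
\end{enumerate}
When they hold, all $G_{ij}$ are scalar in $\cT$-bases.
\end{theorem}

\begin{proof}
Work in $\cT$-bases. Call an edge $\{i,j\}$ \emph{good} if $G_{ij}$, or equivalently $G_{ji}$, is scalar, and \emph{bad} otherwise. The edges of $\cT$ are good. By Lemmas~\ref{le:dictionary} and~\ref{le:tree}, statement (i) says that every line $\cZ\subseteq\F^r$ is invariant under all $G_{ij}$. Hence (i) holds if and only if no edge is bad. In that case all $G_{ij}$ are scalar, and (ii)--(v) hold.

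Suppose now that some edge is bad. A cycle with exactly one bad edge has a non-scalar covariance matrix, because all its other factors are nonzero scalar matrices. The fundamental cycle of a bad edge is such a cycle, so (iv) fails. Since (ii) implies (iii) and (iii) implies (iv), these fail too.

Finally, measure distances along good edges only; they are finite because $\cT$ is spanning. Take a bad edge whose ends are closest, and join its ends by a shortest path of good edges. The resulting cycle is chordless: a good chord would shorten the path, and a bad chord would have closer ends. It has exactly one bad edge, so (v) fails.
\end{proof}

\begin{remark}\label{rem:shortest}
In a $2$-division problem, every shortest cycle with non-scalar covariance matrix is chordless; compare \cite[Thm.~4.19]{YCJ}. Indeed, Theorem~\ref{thm:criterion}, applied to its $c$ blocks, gives a chordless cycle among them with non-scalar covariance matrix. By minimality that cycle passes through all $c$ blocks, so there are only $c$ edges between them.
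\end{remark}

\section{Solution of the Row Separation Problem over $\C$}\label{sec:solution}

From now on $\F=\C$, and all tests and eigendecompositions are exact.

\subsection{Splitting a Chordless Cycle}

The next theorem is (B); compare \cite[Cor.~5.2 and Thm.~5.4]{YCJ}.

\begin{theorem}\label{thm:cycle}
Let $(1,\ldots,c)$ be a chordless cycle of a $2$-division problem over $\C$. Write $D_1,\ldots,D_c$ in the bases that Lemma~\ref{le:tree} gives for these blocks and the path $1,\ldots,c$. Let the columns of $Y_1,\ldots,Y_l$ be orthonormal bases of the eigenspaces of $\Cov^{(1,\ldots,c)}$, and replace each $D_i$, $i\le c$, by the blocks $D_i^s=Y_s^TD_i$, $s=1,\ldots,l$. Then:
\begin{enumerate}
\item the row separation subspaces of the whole problem are unchanged;
\item the cross-product of $D_i^s$ and $D_j^t$ vanishes for $s\neq t$, and for each $s$ the blocks $D_1^s,\ldots,D_c^s$ form a complete division problem.
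\end{enumerate}
\end{theorem}

\begin{proof}
The covariance matrix of the cycle, started at any of its vertices, is a positive multiple of the normal matrix $G_{c1}$. So (1) follows from Lemma~\ref{le:split}.

As there is no chord, all $G_{ij}$ with $i,j\le c$ are scalar, except possibly $G_{c1}$ and $G_{1c}=G_{c1}^*$. Hence every $G_{ij}$ with $i,j\le c$ acts on $\cR(Y_t)$ as a scalar, which is nonzero if $G_{ij}\neq0$. The new cross-products $Y_s^*G_{ij}Y_t$ thus vanish for $s\neq t$. For $s=t$ they are scalar, and nonzero along the cycle. Theorem~\ref{thm:criterion} gives (2).
\end{proof}

\subsection{Final Strategy}

A single rule covers individual blocks ($c=1$), pairs of blocks ($c=2$) and cycles ($c\ge3$).

\begin{algorithm}[ht]
\caption{Splitting by covariance matrices}\label{alg:split}
\begin{algorithmic}[1]
\Require Complex blocks $D_1,\ldots,D_n$ of full row rank, with $m$ rows in total
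\While{some $\Cov^{(j_1,\ldots,j_c)}$, $c\ge1$, is normal and not scalar}
  \State split $D_{j_1}$ along its eigenspaces
\EndWhile
\State in each connected component of the graph, pass to $\cT$-bases for a spanning tree $\cT$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:strategy}
Whatever choices are made, Algorithm~\ref{alg:split} stops after at most $m-n$ splittings. Each connected component $C$ of the final graph is a complete division problem, say with $r_C$ rows per block. In terms of the final blocks, the indivisible subspaces of the original problem are exactly
\[
\operatorname{span}\{D_j^Ty:\ j\in C\},\qquad C\text{ a connected component},\quad 0\neq y\in\C^{r_C}.
\]
\end{theorem}

\begin{proof}
Each splitting increases the number of blocks, which cannot exceed $m$. By Lemma~\ref{le:split}, the stable subspaces never change.

When the loop ends, the Hermitian matrices $G_{jj}$, $G_{ij}G_{ij}^*$ and $G_{ij}^*G_{ij}$ are scalar. So every nonzero $G_{ij}$ is square and a multiple of a unitary matrix, and each $C$ is a $2$-division problem. Its covariance matrices are multiples of unitary matrices, hence normal, hence scalar. By Theorem~\ref{thm:criterion}, $C$ is a complete division problem, and in the final bases
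\begin{equation}\label{eq:final}
G_{ij}=\gamma_{ij}I\qquad\text{for all } i,j\in C.
\end{equation}

Cross-products between different connected components vanish, so a minimal stable subspace is supported on one $C$. By Lemma~\ref{le:tree} and \eqref{eq:final}, the minimal stable subspaces are exactly the subspaces $\cY(C,y)$, $y\neq0$, with $\cY_j=\C y$ for $j\in C$ and $\cY_j=\{0\}$ otherwise. Lemma~\ref{le:dictionary} completes the proof.
\end{proof}

\begin{remark}\textbf{The original strategy:}
The same argument proves the correctness of \cite[Alg.~5.1]{YCJ}. That algorithm splits along the singular subspaces of $D_j$ and of $G_{ij}$, which are the eigenspaces of $\Cov^{(j)}$, $\Cov^{(i,j)}$ and $\Cov^{(j,i)}$. It also splits shortest cycles with non-scalar covariance matrix, as in Remark~\ref{rem:shortest} and Theorem~\ref{thm:cycle}. Lemma~\ref{le:split} covers all these steps.

Its one further operation occurs when $\dim\cE_j=1$. It then outputs $D^T\cM$, where $\cM$ is the intersection of all stable subspaces containing $\cE_j$, and continues on $\cM^\perp$. If $\cY$ is stable, then so is $\cY^\perp$, and one of the two contains $\cE_j$, hence $\cM$. Thus $\cM$ is minimal and every other minimal stable subspace lies in $\cM^\perp$, so nothing is lost.

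Each splitting or removal lowers $\sum_j(2r_j-1)$, so the algorithm terminates. At that point all covariance matrices of the remaining blocks are scalar, and Theorem~\ref{thm:strategy} describes their indivisible subspaces.
\end{remark}

\begin{remark}\textbf{Number of tests:}
It is unnecessary to enumerate cycles. By Theorem~\ref{thm:criterion}, it suffices to test $c\le2$ and then the fundamental cycles of a spanning forest, much as in \cite{HRR}. The whole run then examines $O(m^3)$ covariance matrices. If a chordless cycle is wanted, the proof of Theorem~\ref{thm:criterion} finds one by shortest paths.
\end{remark}

\subsection{Components of the Core Problem}

To finish (C), we apply Algorithm~\ref{alg:split} to the blocks $U_j^*B_1$ of Subsection~\ref{sec:core}. Put $U=[U_1,\ldots,U_n]$, and let $\overline{\cY}$ denote the conjugate of $\cY\subseteq\C^m$ in the original coordinates. The first step of the next proof also appears in \cite[Lem.~5.10]{YCJ}.

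\begin{corollary}\label{cor:core}
A unitary matrix $P=[P_1,\ldots,P_g]$ belongs to a finest reduced structure of the core problem over $\C$ if and only if the spaces $\cR(P_t)$ are the spaces $U\overline{\cY(C,y)}$, where $y$ runs through an orthonormal basis of $\C^{r_C}$ for each $C$. The components of a finest reduced structure are unique up to order and unitary transformations.
\end{corollary}

\begin{proof}
By Lemma~\ref{le:rows}, applied to $P^*B_1$ and $P^*A_{11}$, the matrix $P$ belongs to a reduced structure exactly when every $\cR(P_t)$ is invariant under $B_1B_1^*$ and $A_{11}A_{11}^*$. The same test applies to each component, and orthogonal complements of invariant subspaces are invariant. So a component is irreducible exactly when $\cR(P_t)$ is a minimal nonzero invariant subspace.

Now $U^*B_1B_1^*U=\bar G$, while $U^*A_{11}A_{11}^*U$ is real diagonal and has the original $\cE_j$ as its eigenspaces. The common invariant subspaces are therefore the spaces $U\overline{\cY}$ with $\cY$ stable. The first assertion follows, since $\cY(C,y)\perp\cY(C,y')$ if and only if $y\perp y'$.

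For a unit vector $y$, the copies of $y$ in the final $\cE_j$, $j\in C$, form an orthonormal basis of $\cY(C,y)$. Take the corresponding basis of $U\overline{\cY(C,y)}$ as the columns of $P_t$. By \eqref{eq:final}, $B_1^{(t)}B_1^{(t)*}=[\bar\gamma_{ij}]_{i,j\in C}$. Moreover, $A_{11}^{(t)}A_{11}^{(t)*}$ is diagonal, and its $j$th entry is the eigenvalue of $A_{11}A_{11}^*$ from whose block the $j$th final block descends. Neither matrix depends on $y$. Both $B_1^{(t)}$ and $A_{11}^{(t)}$ inherit full column rank, and a matrix $M$ of full column rank is determined by $MM^*$ up to a unitary right factor. This proves uniqueness.
\end{proof}

\begin{example}
Let $D_1=[I\ \ 0]$, $D_2=[I\ \ I]$ and $D_3=[I\ \ J]$, where all submatrices are $2\times2$ and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. This is a $2$-division problem with $G_{12}=G_{13}=I$ and one bad edge, $G_{23}=I+J^T$. The matrix $G_{23}$ has no real eigenvector, so by Lemmas~\ref{le:dictionary} and~\ref{le:tree} the only real row separation subspace is $\mathbb{R}^4$. Over $\C$, its eigenvectors $y=(1,\pm\mathrm{i})^T$ give exactly two indivisible subspaces $\operatorname{span}\{D_1^Ty,D_2^Ty,D_3^Ty\}$. This shows why the splitting results are stated over $\C$.
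\end{example}

\section{Conclusions}\label{sec:con}

The cycle criterion of \cite{YCJ}, its chordless obstruction and its complex splitting strategy follow from three short lemmas on one Gram matrix. Lemma~\ref{le:dictionary} identifies row separation subspaces with stable subspaces. Lemma~\ref{le:split} shows that they survive splitting by any normal covariance matrix. Lemma~\ref{le:tree} reduces them, for a $2$-division problem, to the common invariant subspaces of the cross-products.

As in \cite{YCJ}, every decision is an exact test, and the strategy produces the finest decomposition over $\C$. We have not studied its behaviour under rounding errors or a version in real arithmetic.

\end{document}
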